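# Assign-to-Seat: A Short Proof of Bounded Re-solving Loss under Persistent Demand

Claude

*Autonomous unpublished manuscript*

We consider the sale of train tickets when every accepted passenger must immediately receive one seat for the whole trip. Requests arrive independently with known probabilities, and the route and prices are fixed. Zhu, Liu, Wang and Wang proved that their *re-solving a dynamic primal* (RDP) policy has bounded revenue loss as seats and time are scaled up, provided that every itinerary in demand can still be requested in the last period.

We give a short, self-contained proof of this theorem for the same policy under the same assumption. It covers any initial seat status and any tie-breaking. The proof consists of one exchange step, one chain of inequalities between two dual vertices, and a fourth-moment bound. It needs neither the structure theory of capacity matrices nor a sensitivity theorem for linear programs. A separate refinement bounds the loss by $K_M p_{\max}/\rho$, where $K_M$ depends only on the number of legs and $p_{\max}$ is the largest price. This holds whenever each itinerary that can currently arrive has expected remaining demand of at least $\rho>0$ per remaining period.

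*Key words:* revenue management, seat assignment, re-solving, bounded loss, linear programming duality

## 1. Introduction

Re-solving is a basic tool of revenue management. The seller plans against expected demand with a linear program (LP), follows the plan for one customer, and then plans again. For several such policies, the expected loss relative to the best policy stays bounded however long the horizon is.

Zhu et al. (2023) established a result of this kind for high-speed rail. There a passenger must be given a single seat at the time of booking, so a sale splits a free stretch of a seat into shorter ones. Their RDP policy re-solves an LP that records these splits, and their main result (Theorem 5) is that its loss is $O(1)$ under a condition on last-period demand. Throughout, statement numbers and comparisons refer to the working-paper version of their article, listed in the references.

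Their proof has four lemmas. The first rests on two further theorems, one on capacity matrices and one on bid prices. The last is quoted from the theory of LP sensitivity. This leads to two questions:

1. Which property of seat assignment does the result actually need?
2. Can the loss be bounded without tracking how optimal solutions move when demand changes?

For the first question, it suffices that two passengers who share a seat leave the same free stretches whichever of them is seated first (Lemma 1). For the second, we charge each decision its reduced cost at a dual vertex that is optimal in hindsight *after* the decision. There are finitely many vertices, so the charge is bounded, and it is either zero or bounded away from zero. Duality then shows that a nonzero charge requires a large forecast error (Lemma 2), and such errors have summable probabilities.

These steps prove the theorem of Zhu et al. in full (Theorem 1). The only external tools are LP duality and Markov's inequality. Table 1 compares the two proofs.

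| Task | Zhu et al. | This paper |
|---|---|---|
| RDP's extra constraints cost nothing | Lemma 2, through Theorems 2 and 4 and scaling to an integer program | One exchange inside the LP |
| Splitting the loss over periods | Lemma 3, on a family of LPs with lower bounds | Inequality (EC.2) |
| Bounding the loss in one period | Lemma 4, by an exact penalty reformulation | The same inequality |
| Showing that this loss is usually zero | Lemma 5, quoted from Mangasarian and Shiau (1987) | Inequality (EC.1) |
| Summing over periods | Hoeffding's inequality, with the last periods treated separately | A fourth moment |

**Table 1** Ingredients of the two proofs

We write $\mathbf e_r$ for a unit vector and $|I|$ for the number of elements of $I$. Vector inequalities hold in every coordinate.

After reviewing the literature, we set up the model in Section 2. Section 3 gives two lemmas about the LP, Section 4 applies them to the policy, and Section 5 concludes. All proofs are in EC.1 and EC.2, after the references.

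### Literature Review

Our argument draws on two lines of work, bounded loss through re-solving and LP duality and sensitivity.

**Bounded Loss through Re-solving** Jasin and Kumar (2012) obtain bounded loss in network revenue management under nondegeneracy. Arlotto and Gurvich (2019), for the multisecretary problem, and Bumpensanti and Wang (2020) do so without that assumption. Vera and Banerjee (2021) analyze the rule that takes the action with the largest LP value. Their *compensated coupling* splits the loss against hindsight into one-period terms, and our telescoping sum is an instance of it. Banerjee and Freund (2025) extend the approach to exchangeable actions, and Li and Zhang (2026) extend it to a first-order policy. These last three papers, like Zhu et al., invoke the sensitivity theorem of Mangasarian and Shiau (1987).

In the allocation models of Vera and Banerjee (2021) and Li and Zhang (2026), actions only consume resources. Seating a passenger also creates resources, so an action with a large LP value may not be available yet. Zhu et al. solve this by seating the current request type first in an integer assignment. That idea, the LP and the policy are theirs. We carry out the reordering directly on fractional solutions, which removes the need to compare different formulations.

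**Duality and Sensitivity** Dual variables are commonly used to account for loss, see, e.g., Chen et al. (2021) and Jiang et al. (2025). Li et al. (2026) work with the finite set of dual vertices and their slacks in a model with customer choice. As a statement, our Lemma 2 is not new, since it follows from Mangasarian and Shiau (1987) and complementary slackness. Our point is that this weaker statement is enough and can be proved in one line. The finiteness argument in our refinement, Theorem 2, is in the spirit of Hoffman (1952) and Cook et al. (1986). The fourth-moment estimate is the one in Cantelli's proof of the strong law of large numbers.

## 2. Model

A train has $N$ seats and runs over $M$ legs. Let $\mathcal I$ be the set of intervals of legs $[i,j]$ with $1\le i\le j\le M$, and let $m=|\mathcal I|=M(M+1)/2$. A request of type $r\in\mathcal I$ asks for the legs in $r$ and pays $p_r\ge 0$. Let $p_{\max}=\max_r p_r$. An arbitrary capacity matrix $C\in\{0,1\}^{N\times M}$ specifies which legs of which seats are initially free.

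There are $H$ periods, with independent arrivals. In period $t$ at most one request arrives, and it has type $r$ with known probability $\lambda_r^t$. The seller either rejects it or irrevocably assigns it a seat that is free on all of $r$. Let $d^{[t,H]}\in\mathbb R^{\mathcal I}$ count the requests of each type in periods $t,\dots,H$, and let $\lambda^{[t,H]}=\mathbb E[d^{[t,H]}]$. Both vectors are zero for $t=H+1$. We disregard sample paths of probability zero.

A *maximal sequence* of a seat is an inclusion-maximal interval of its free legs. Let $A_I^t$ be the number of seats that have $I$ as a maximal sequence at the start of period $t$. The set $\mathcal A_r$ of *actions* for a request $r=[i,j]$ has at most $m+1$ elements:

- For $I=[u,v]\supseteq r$, the action $a=(r,I)$ seats the request in a maximal sequence $I$ and earns $p_a=p_r$. It uses up $I$ and *creates* the pieces of $I\setminus r$, which are the nonempty intervals among $[u,i-1]$ and $[j+1,v]$. Let $R_a\in\mathbb R^{\mathcal I}$ have entry $1$ at $I$, entry $-1$ at each created piece, and zeros elsewhere.
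- The action $a=(r,0)$ rejects the request. It has $p_a=0$ and $R_a=0$.

For $a\in\mathcal A_r$, put $w_a=(R_a,\mathbf e_r)\in\mathbb R^{2m}$. Also put $b^t=(A^t,d^{[t,H]})\ge 0$. Under any policy, taking action $a^t$ in period $t$ gives

$$b^{t+1}=b^t-w_{a^t}, \tag{1}$$

and $b^{t+1}=b^t$ if no request arrives. The *loss* of a policy is the optimal expected revenue minus its own expected revenue.

## 3. The Static Problem

For $b=(A,d)\ge 0$, let $OPT(b)$ be the value of

$$
\begin{aligned}
\text{maximize}\quad & \sum_a p_a\gamma_a \\
\text{subject to}\quad & \sum_a \gamma_aR_a\le A,\\
& \sum_{a\in\mathcal A_r}\gamma_a=d_r,\quad \forall r\in\mathcal I,\\
& \gamma\ge 0 .
\end{aligned}
\tag{2}
$$

This is the dynamic primal (18) of Zhu et al., with $\gamma_{([i,j],[u,v])}$ in place of their $\gamma_{uijv}$. Rejecting all demand is feasible, and the feasible set is compact.

A solution of (2) may seat a type $r$ in a maximal sequence that has yet to be created. The following constraints limit type $r$ to those already present:

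$$\gamma_{(r,I)}\le A_I,\qquad \forall I\supseteq r. \tag{3}$$

**LEMMA 1.** *For any $b=(A,d)\ge0$ and any one type $r$, some optimal solution of (2) satisfies (3).*

The proof is in EC.1. It uses a single exchange, which the next example illustrates.

**EXAMPLE 1.** Take one empty seat with three legs, one request $[1,1]$ and one request $r=[3,3]$. Seating $[1,1]$ in $[1,3]$ and then $r$ in $[2,3]$ is optimal. It violates (3), because $A_{[2,3]}=0$. Seating $r$ in $[1,3]$ and then $[1,1]$ in $[1,2]$ earns the same revenue, leaves the same free leg, and satisfies (3). □

We next turn to the dual of (2). It minimizes $y^\top b$ over the polyhedron

$$\{y\in\mathbb R^{2m}: y\ge 0,\ \ y^\top w_a\ge p_a\ \text{ for all } a\}.$$

The multipliers of the equality constraints are nonnegative because of the rejection actions. This polyhedron contains no line and does not depend on $b$. Let $Y$ be its finite set of vertices.

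A feasible and bounded LP has the same value as its dual, and a finite linear minimum over a polyhedron containing no line is attained at a vertex (Schrijver 1986). Hence

$$OPT(b)=\min_{y\in Y}y^\top b,\qquad \forall b\ge 0. \tag{4}$$

We call a minimizer in (4) *optimal for $b$*. The *reduced cost* of action $a$ at $y\in Y$ is

$$s_a(y)=y^\top w_a-p_a\ge 0 .$$

**LEMMA 2.** *There is a constant $\kappa>0$, depending only on $M$ and the prices, with the following property. Let $b,b'\ge0$, let $\gamma$ be an optimal solution of (2) for $b$, and let $y'\in Y$ be optimal for $b'$. If $s_a(y')>0$, then $\gamma_a\le\kappa\|b-b'\|_\infty$.*

The proof is in EC.1. In words, an action that is used heavily for one right-hand side has zero reduced cost for all nearby ones. Neither uniqueness nor nondegeneracy is assumed.

## 4. The Dynamic Problem

We first prove that the loss of RDP is bounded. We then sharpen the constant, by an argument that the first result does not need.

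### 4.1. Re-solving a Dynamic Primal: Bounded Loss

Algorithm 1 is Algorithm 4 of Zhu et al. in our notation.

> **Algorithm 1: RDP**
>
> In each period $t=1,\dots,H$ in which a request arrives:
>
> 1. Observe its type $r$.
> 2. Solve (2) for $\bar b^t=(A^t,\lambda^{[t,H]})$, with the constraints (3) added for this $r$. Let $\gamma^t$ be any optimal solution.
> 3. Take any action $a^t\in\mathcal A_r$ that maximizes $\gamma^t_a$.

The demand constraint for $r$ gives

$$\gamma^t_{a^t}\ge \frac{\lambda_r^{[t,H]}}{m+1}>0. \tag{5}$$

If $a^t=(r,I)$, then (3) gives $A_I^t>0$, so a suitable seat exists and the policy is feasible. Let $\mathrm{Rev}$ denote its total revenue and $L^{RDP}$ its loss.

For $\rho>0$, we call demand *$\rho$-persistent* if

$$\lambda_r^{[t,H]}\ge\rho\,(H-t+1)\qquad\text{whenever }\lambda_r^t>0. \tag{6}$$

Zhu et al. scale a base instance with capacity matrix $C$ and $T$ periods. For a positive integer $\theta$, the $\theta$th instance has $\theta$ copies of each seat, $H=\theta T$ periods, and probabilities $\lambda_r^t(\theta)=\lambda_r^{\lceil t/\theta\rceil}$. Let $L_\theta^{RDP}(C)$ be the loss of RDP in that instance. Their assumption (22) on the base instance is

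$$\lambda_r^T>0\qquad\text{whenever }\lambda_r^{[1,T]}>0. \tag{7}$$

**THEOREM 1.** *The following hold for any initial capacity matrix and any choices in Algorithm 1.*

*(a) If demand is $\rho$-persistent, then*
$$L^{RDP}\le \mathbb E[OPT(b^1)-\mathrm{Rev}]\le K,$$
*where $K$ depends only on $M$, the prices and $\rho$.*

*(b) If the base instance satisfies (7), then $L_\theta^{RDP}(C)=O(1)$ as $\theta\to\infty$.*

Part (b) is Theorem 5 of Zhu et al. The proof, in EC.2, runs as follows. The loss in period $t$ is at most the reduced cost of $a^t$ at a vertex that is optimal for $b^{t+1}$. With $n$ periods left, (5) and (6) show that the plan puts weight at least $\rho n/(m+1)$ on $a^t$. By Lemmas 1 and 2, the reduced cost is then zero unless remaining demand differs from its mean by order $n$. This has probability $O(n^{-2})$.

### 4.2. Dependence on Prices and Arrival Rates

Under (7), we will see that one may take $\rho=\min\{\lambda_r^T:\lambda_r^T>0\}/T$, which Zhu et al. call $\lambda_{\min}$. Their proof reports a bound of order $\lambda_{\min}^{-2}$ in general and $\lambda_{\min}^{-1}$ for stationary arrivals. The constant in our proof of Theorem 1 is cruder. It has order $\rho^{-4}$ and involves the smallest positive reduced cost. The next result removes both drawbacks and gives order $\rho^{-1}$ without stationarity.

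**THEOREM 2.** *There is a constant $K_M$, depending only on $M$, such that for $\rho$-persistent demand, any initial capacity matrix and any choices in Algorithm 1,*
$$L^{RDP}\le \mathbb E[OPT(b^1)-\mathrm{Rev}]\le \frac{K_M\,p_{\max}}{\rho}.$$

The proof is in EC.2. It chooses $\kappa$ independently of the prices, and it weights each period by the probability that the given type arrives.

## 5. Conclusion

Under persistent demand, the bounded loss of RDP comes from two structural facts: two assignments to one seat commute, and the dual LP has finitely many vertices. The geometry of the seats matters only in Lemma 1. We have not optimized the dependence on the number of legs, and it would be useful to know whether $K_M$ can be taken polynomial in $M$.

# Supplementary Material

## EC.1. Proofs for Section 3

**Proof of Lemma 1.** The optimal solutions of (2) form a nonempty compact set. Choose one, $\gamma$, that maximizes $\sum_{I\supseteq r}|I|\,\gamma_{(r,I)}$.

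Suppose that $\gamma_{(r,I)}>A_I\ge0$ for some $I$. The capacity constraint for $I$ then forces $\gamma_{(q,J)}>0$ for some action $(q,J)$ that creates $I$. Since $r\subseteq I\subseteq J\setminus q$, the intervals $q$ and $r$ are disjoint and $|J|>|I|$. Let $I'$ be the piece of $J\setminus r$ that contains $q$. Then

$$w_{(q,J)}+w_{(r,I)}=w_{(r,J)}+w_{(q,I')}.$$

Indeed, the net effect of either side is to serve one $q$ and one $r$, use up $J$, and create the connected pieces of $J\setminus(q\cup r)$. Both pairs of actions earn $p_q+p_r$.

Subtract a small $\epsilon>0$ from the variables of the two actions on the left, and add it to those of the two on the right. The solution remains feasible and optimal. Since $q\ne r$, the maximized sum grows by $\epsilon(|J|-|I|)>0$, a contradiction. □

**Proof of Lemma 2.** There are finitely many vertices and actions, so we can fix $\kappa>0$ such that $\|y'-y\|_1\le\kappa\,s_a(y')$ for all $y,y'\in Y$ and all $a$ with $s_a(y')>0$.

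Let $y\in Y$ be optimal for $b$. Summing over all actions $c$, we have

$$
\gamma_a s_a(y')\le\sum_c\gamma_c s_c(y')\le (y'-y)^\top b\le (y'-y)^\top(b-b')\le\kappa\,s_a(y')\,\|b-b'\|_\infty . \tag{EC.1}
$$

The first inequality holds because every term is nonnegative. The second uses $\sum_c\gamma_cw_c\le b$, $y'\ge0$ and $\sum_c p_c\gamma_c=y^\top b$. The third holds because $y'$ is optimal for $b'$, so that $(y'-y)^\top b'\le 0$. The last follows from the choice of $\kappa$. Dividing by $s_a(y')$ proves the lemma. □

## EC.2. Proofs for Section 4

**Proof of Theorem 1.** The first two steps prove (a), and the third deduces (b).

*Step 1. The loss is at most an expected sum of reduced costs.*

Under any policy, $b^{H+1}=(A^{H+1},0)$ with $A^{H+1}\ge 0$. Summing (1) therefore shows that the vector counting the policy's actions is feasible in (2) for $b^1$. So no policy earns more than $OPT(b^1)$ on any sample path, which is the first inequality in (a).

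Now follow RDP. If a request arrives in period $t$, let $y^t\in Y$ be optimal for $b^{t+1}$ and put $\Delta_t=s_{a^t}(y^t)$. By (4) and (1),

$$OPT(b^t)\le (y^t)^\top(b^{t+1}+w_{a^t})=OPT(b^{t+1})+p_{a^t}+\Delta_t . \tag{EC.2}$$

If no request arrives, then $b^{t+1}=b^t$ and we put $\Delta_t=0$. Let $S=\max_{a,\,y\in Y}s_a(y)$. Summing over $t$ and using $OPT(b^{H+1})=0$, we obtain

$$\mathbb E[OPT(b^1)-\mathrm{Rev}]\le \sum_{t=1}^H\mathbb E[\Delta_t]\le S\sum_{t=1}^H\mathbb P(\Delta_t>0). \tag{EC.3}$$

*Step 2. Positive reduced costs are rare.*

Fix $t$, and write

$$n=H-t+1,\qquad X=d^{[t+1,H]}-\lambda^{[t+1,H]},\qquad Z_t=1+\|X\|_\infty .$$

Suppose that type $r$ arrives in period $t$. Then $\bar b^t-b^{t+1}=(R_{a^t},\,\lambda^t-X)$, so $\|\bar b^t-b^{t+1}\|_\infty\le Z_t$. By Lemma 1, $\gamma^t$ is optimal in (2) for $\bar b^t$ even without the constraints (3). We may therefore apply Lemma 2 with $b=\bar b^t$, $b'=b^{t+1}$ and $y'=y^t$. Together with (6) and (5), it gives

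$$\Delta_t>0\quad\Longrightarrow\quad \rho n\le\lambda_r^{[t,H]}\le(m+1)\,\gamma^t_{a^t}\le(m+1)\,\kappa Z_t . \tag{EC.4}$$

Each coordinate $X_q$ is a sum of $k=n-1$ independent mean-zero variables with values in $[-1,1]$. In the expansion of $\mathbb E[X_q^4]$, any term in which some variable appears exactly once vanishes. The remaining $k+3k(k-1)\le 3k^2$ terms are each at most $1$. Since $(1+x)^4\le 8(1+x^4)$,

$$\mathbb E[Z_t^4]\le 8\Big(1+\sum_{q\in\mathcal I}\mathbb E[X_q^4]\Big)\le 8\big(1+3m(n-1)^2\big)\le 24\,m\,n^2 .$$

Put $B=\sqrt{24m}\,(m+1)^2\kappa^2$. Markov's inequality gives

$$\mathbb P\big((m+1)\kappa Z_t\ge x\big)\le \frac{B^2n^2}{x^4},\qquad\forall x>0. \tag{EC.5}$$

By (EC.4) and (EC.5) with $x=\rho n$, we have $\mathbb P(\Delta_t>0)\le B^2\rho^{-4}n^{-2}$. As $\sum_{n\ge1}n^{-2}\le2$, inequality (EC.3) proves (a) with $K=2SB^2\rho^{-4}$.

*Step 3. The scaled instances have persistent demand.*

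If all arrival probabilities vanish, the loss is zero. Otherwise, let $\rho=\min\{\lambda_r^T:\lambda_r^T>0\}/T$.

Suppose that $\lambda_r^t(\theta)>0$. Then $\lambda_r^T\ge\rho T$ by (7). Of the $n\le\theta T$ periods from $t$ onward, the last $\min\{n,\theta\}\ge n/T$ have arrival probability $\lambda_r^T$ for type $r$. Its expected remaining demand is therefore at least $\rho n$. So (6) holds with the same $\rho$ for every $\theta$, and (b) follows from (a). □

**Proof of Theorem 2.** We keep the notation above and improve the estimate of (EC.3) in three steps.

*Step 1. $S\le S_M\,p_{\max}$ for a constant $S_M$ that depends only on $M$.*

Each $y\in Y$ solves a nonsingular system of $2m$ tight dual constraints. Its matrix has entries in $\{0,\pm1\}$, and its right-hand side has entries in $[0,p_{\max}]$. There are finitely many such matrices, so $\|y\|_1\le S_Mp_{\max}$ for some $S_M$. It remains to note that $s_a(y)\le y^\top w_a\le\|y\|_1$.

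*Step 2. Lemma 2 holds with a constant $\kappa$ that depends only on $M$.*

Add a slack variable to each capacity constraint of (2), with column $(\mathbf e_I,0)$ and price zero. In this step $c$ ranges over both actions and slacks. The constraints become $\sum_c\gamma_cw_c=b$ and $\gamma\ge0$, and we still have $s_c(y)=y^\top w_c-p_c\ge0$ for $y\in Y$.

The *pattern* of $h\in\mathbb R^{2m}$ is the list of signs, in $\{+,0,-\}$, of the products $h^\top w_c$. Only finitely many patterns occur. Fix one representative of each, scaled so that all its nonzero products have absolute value at least $1$. Let $\kappa$ be the largest $\ell_1$-norm of a representative. It depends only on $M$.

Take $b,b',\gamma,y'$ and $a$ as in Lemma 2, with $s_a(y')>0$. We may assume $\gamma_a>0$. Let $y\in Y$ be optimal for $b$, and let $\gamma'$ be an optimal solution of (2) for $b'$. By complementary slackness, $s_c(y)=0$ when $\gamma_c>0$, and $s_c(y')=0$ when $\gamma'_c>0$. Hence

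$$(y'-y)^\top w_c=s_c(y')-s_c(y)$$

is nonnegative when $\gamma_c>0$, positive when $c=a$, and nonpositive when $\gamma'_c>0$. The representative $h$ of the pattern of $y'-y$ therefore satisfies $h^\top b\ge\gamma_a$ and $h^\top b'\le0$. Thus

$$\gamma_a\le h^\top(b-b')\le\kappa\|b-b'\|_\infty .$$

With this $\kappa$, (EC.4) and (EC.5) remain valid, and $B$ depends only on $M$.

*Step 3. $\sum_t\mathbb P(\Delta_t>0)\le 2mB/\rho$.*

For $x>0$, let $\phi(x)=\min\{1,\,B^2/(\rho x)^2\}$. If $\lambda_r^t>0$ and $x=\lambda_r^{[t,H]}$, then $n\le x/\rho$ by (6), so the probability in (EC.5) is at most $\phi(x)$. The variable $Z_t$ is independent of the arrival in period $t$. Hence (EC.4) gives

$$
\sum_{t=1}^H\mathbb P(\Delta_t>0)\le\sum_{r\in\mathcal I}\ \sum_{t:\lambda_r^t>0}\lambda_r^t\,\phi\big(\lambda_r^{[t,H]}\big)\le m\int_0^\infty\phi(x)\,dx=\frac{2mB}{\rho}.
$$

For the second inequality, note that $\phi$ is nonincreasing. Each term is thus at most the integral of $\phi$ from $\lambda_r^{[t+1,H]}$ to $\lambda_r^{[t,H]}$, and for fixed $r$ these ranges do not overlap.

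Substituting Steps 1 and 3 into (EC.3) proves the theorem with $K_M=2mBS_M$. □
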